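# The Price of Product Kernels in Testing Semi-nonparametric Varying Coefficients Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Kernel score tests for a genetic effect on an imaging response multiply a genetic kernel by spatial kernels. We determine how far such tests can be improved by changing the kernels. We assume a fixed design and Gaussian errors with known covariance, and take alternatives in the unit ball of a tensor product space. Suppose that all factors have the same polynomial spectral decay, the covariance is well conditioned, and the sample and grid sizes are polynomially related. Then no product kernel is minimax optimal, and we find the exact separation rate of the best sum of $R$ products. With $N$ measurements on $d$-dimensional images, order $(\log N)^{(d+1)/2}$ products of positive semidefinite kernels are necessary and sufficient for optimality. The number falls to order $\log N$ if indefinite factors are allowed. For periodic Sobolev alternatives on fine regular grids with white noise, any fixed number of optimally tuned Gaussian kernels loses a power of $N$, which we identify. Finally, for $n$ subjects and arbitrary kernels, design and covariance, the best genetic-by-imaging product loses at most a factor of order $\sqrt{\log n}$ in squared separation. This order is attained.

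*Key words and phrases:* Hyperbolic cross; Imaging genetics; Kernel score test; Kronecker rank; Minimax separation rate.

## 1. Introduction

Imaging genetics studies ask whether a set of genetic markers is associated with a curve, surface or volume measured on each subject. A common test compares genetic similarity with similarity of the images. Its statistic is a quadratic form whose matrix is a Kronecker product, as in the multi-trait tests of Broadaway et al. (2016) and Dutta et al. (2019). The product structure is convenient because the matrix can be stored and applied one axis at a time.

Li et al. (2024) developed this approach for the semi-nonparametric varying coefficient (SVC) model
$$y_i(s)=h(\mathbf x_i,s)+\mathbf z_i^T\boldsymbol\gamma(s)+\epsilon_i(s),\qquad i=1,\dots,n. \tag{1.1}$$
Here $\mathbf x_i$ holds genetic markers, $\mathbf z_i$ holds $p$ clinical covariates, and $h$ lies in a tensor product of reproducing kernel Hilbert spaces (RKHSs). They test $h=0$ with a product kernel score statistic and vary its kernel parameters. Their Theorem 5(ii) gives power when $h$ is a Gaussian process whose covariance is a multiple of the test's own kernel. It leaves open how small a fixed effect in the tensor product space can be detected, and how much better kernels could help.

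The benchmark comes from minimax testing over ellipsoids (Ingster and Suslina, 2003). The rate for tensor product Sobolev classes is known (Ingster and Sapatinas, 2009; Ingster and Stepanova, 2009). It is attained by a quadratic form supported on a hyperbolic cross of frequencies, which is not a product set.

Most results on tuning kernel tests are positive. Gaussian kernels with suitable bandwidths are optimal over isotropic Sobolev balls (Li and Yuan, 2019), and aggregation over bandwidths gives adaptive tests (Albert et al., 2022; Schrab et al., 2023). Balasubramanian et al. (2021) and Hagrass et al. (2024) show that a fixed kernel can be suboptimal. They repair it by spectral regularization, which destroys the product structure. To our knowledge, no lower bound was available for all product kernels at once, nor was it known how many products an optimal test needs.

We make four contributions, all for Gaussian errors with known covariance.

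(i) Under a common polynomial spectral decay, a well conditioned covariance and polynomially related sample and grid sizes, we find the separation rate of the best sum of $R$ product kernels, uniformly in $R$. For surfaces and volumes it depends on whether the factors must be positive semidefinite.

(ii) For arbitrary kernels, designs and covariances, we show that the worst loss in squared separation of the best sum of $R$ genetic-by-imaging products has order $(1+R^{-1}\log n)^{1/2}$.

(iii) In a periodic Sobolev example with white noise, we find the exact polynomial loss of a sum of $R$ Gaussian kernels with the best bandwidths.

(iv) In the setting of (i), we show that a Bonferroni search over product kernels cannot be rate optimal unless it includes polynomially many of them.

## 2. Testing Procedure

Each image is observed on a lattice with $m$ points along each of $d$ axes, and we write $D=d+1$. We take $h\in\mathcal H=\mathcal H_x\otimes\mathcal H_s^{\otimes d}$. The Gram matrices of $\mathcal H_x$ and $\mathcal H_s$ are $\mathbf K_x$ and $\mathbf K_s$. The design is fixed, and the error vectors of the subjects are independent $N(0,\Sigma)$ with $\Sigma$ known and positive definite.

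Let the clinical design matrix have rank $p$, and let the columns of $Q$ be an orthonormal basis of the orthogonal complement of its range. Put $n_1=n-p\ge2$, $n_2=\dots=n_D=m\ge2$ and $N=n_1\cdots n_D$. Multiplying the stacked data by $Q^T\otimes I$ removes $\boldsymbol\gamma$ and leaves
$$Y=\theta+\epsilon\in\mathbb R^N,\qquad \epsilon\sim N(0,V),\qquad V=I_{n_1}\otimes\Sigma .$$
Define $G_1=Q^T\mathbf K_xQ/n_1$, $G_2=\dots=G_D=\mathbf K_s/m$ and $G=G_1\otimes\cdots\otimes G_D$. As $h$ ranges over the unit ball of $\mathcal H$, the mean $\theta$ ranges over
$$\Theta=\{N^{1/2}G^{1/2}u:\|u\|\le1\}.$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a level $\alpha$ test $\psi(Y)$ of $\theta=0$, define the squared separation
$$\rho^2(\psi)=\sup\{\|\theta\|^2/N:\ \theta\in\Theta,\ E_\theta\psi<1-\beta\}.$$
Let $\rho_*^2$ be its infimum over all such tests.

For a nonrandom symmetric matrix $W$, let $\psi_W$ reject when $Y^TWY$ exceeds its null $(1-\alpha)$-quantile $c_W$. We study matrices of the form
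$$W=\sum_{a=1}^R A_{a,1}\otimes\cdots\otimes A_{a,D}. \tag{2.1}$$
The class $\mathcal W_+(R)$ allows arbitrary positive semidefinite factors, and $\mathcal W_\pm(R)$ allows arbitrary symmetric factors. The factors may depend on the design, on $\mathcal H$ and on $\Sigma$, and they need not commute with the $G_\nu$. Write $\rho_+^2(R)$ and $\rho_\pm^2(R)$ for the infima of $\rho^2(\psi_W)$ over the two classes.

For curves and $p=0$, the score statistic of Li et al. (2024) with working kernel matrices $A_x,A_s$ has $W\propto A_x\otimes\Sigma^{-1}A_s\Sigma^{-1}$. For $p>0$, its restricted likelihood version replaces $A_x$ by $Q^TA_xQ$. Both belong to $\mathcal W_+(1)$ for every choice of kernels and kernel parameters.

Let $\|W\|_V=\|V^{1/2}WV^{1/2}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm, and define
$$\mathcal B(W)=\max_{\theta\in\Theta}\theta^T(I-W)\theta\ge0,\qquad \mathcal E(W)=\|W\|_V+\mathcal B(W).$$
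The next result is a form of the classical fact that unrestricted quadratic tests are rate optimal over ellipsoids.

**Proposition 1.** *There is a constant $C=C(\alpha,\beta)$ such that* (i) *$N\rho^2(\psi_W)\le C\mathcal E(W)$ for every $W\succeq0$, and* (ii) *$\inf_{W\succeq0}\mathcal E(W)\le CN\rho_*^2$.*

## 3. Dyadic Projection Operators

This section gives two deterministic results about matrices of the form (2.1). Order an orthonormal eigenbasis $\{e_{\nu k}\}$ of $G_\nu$ by decreasing eigenvalue. For $j\ge0$, let $P_{\nu,j}$ project onto the span of those $e_{\nu k}$ with $2^j\le k<2^{j+1}$. Its rank is at most $2^j$, with equality for $j<L_\nu=\lfloor\log_2n_\nu\rfloor$.

For $\mathbf j=(j_1,\dots,j_D)$, put $|\mathbf j|=\sum_\nu j_\nu$ and $P_{\mathbf j}=\bigotimes_\nu P_{\nu,j_\nu}$. Define
$$E_\ell=\sum_{|\mathbf j|\le\ell}P_{\mathbf j},\qquad T_\ell=\sum_{\mathbf j\in S_\ell}P_{\mathbf j},\qquad S_\ell=\{\mathbf j:|\mathbf j|=\ell,\ 0\le j_\nu<L_\nu\}.$$
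Thus $E_\ell$ projects onto a step hyperbolic cross (Smolyak, 1963; Dũng et al., 2018), and $T_\ell$ onto the complete blocks of its outer layer. Finally, set
$$L=\lceil\log_2N\rceil,\qquad \Lambda_+=\max(1,L/R^{2/D}),\qquad \Lambda_\pm=\max(1,L/R).$$

**Proposition 2.** *The inequality*
$$|\operatorname{tr}(WT_\ell)|\le(2^\ell L^d/\Lambda)^{1/2}\|W\|_F \tag{3.1}$$
*holds with $\Lambda=1$ for all symmetric $W$, with $\Lambda=\Lambda_\pm$ on $\mathcal W_\pm(R)$, and with $\Lambda=\Lambda_+$ on $\mathcal W_+(R)$.*

**Proposition 3.** *Let $\ell\le L$. Each of $\mathcal W_\pm(R)$ and $\mathcal W_+(R)$ contains a matrix with $W\succeq E_\ell$ and $\|W\|_F^2\le C_D2^\ell L^d\Lambda$, where $\Lambda=\Lambda_\pm$ and $\Lambda=\Lambda_+$, respectively.*

Proposition 2 limits the response of a short sum of products to a signal spread over the outer layer. Proposition 3 shows that the whole cross can be covered at the same cost.

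## 4. Theoretical Properties

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on $\alpha,\beta,d$ and the constants $r>1/2$ and $\kappa\ge1$ below.

**Assumption 1.** *The eigenvalues satisfy $\kappa^{-1}k^{-2r}\le\lambda_k(G_\nu)\le\kappa k^{-2r}$ for all $\nu$ and $k\le n_\nu$. Also, $m^{1/\kappa}\le n_1\le m^\kappa$.*

**Assumption 2.** *The within-subject covariance satisfies $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.*

The eigenvalue condition holds for periodic Sobolev kernels of order $r$ on regular grids. By interlacing, it survives the removal of a fixed number of clinical covariates. Assumption 2 covers white errors, as in the simulations of Li et al. (2024), and stationary errors whose spectral density is bounded above and away from zero.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For all sufficiently large $N$ and uniformly in $R\ge1$, we have $\rho_*^2\asymp(L^d/N^2)^{2r/(4r+1)}$ and*
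$$\rho_+^2(R)\asymp\rho_*^2\Big(1+\frac{L}{R^{2/(d+1)}}\Big)^{2r/(4r+1)},\qquad \rho_\pm^2(R)\asymp\rho_*^2\Big(1+\frac LR\Big)^{2r/(4r+1)}.$$

The rate for $\rho_*^2$ is the discrete version of the known tensor product rate, and the two displayed rates are the contribution. They show that no choice of kernels makes a single product optimal.

**Example 1.** Let $A_\nu=\sum_kk^{-1/2}e_{\nu k}e_{\nu k}^T$ and $W=\bigotimes_\nu A_\nu$. Then $\|W\|_F^2\lesssim L^D$, and $M^{1/2}W$ dominates the projection onto the indices with $k_1\cdots k_D\le M$. Under Assumptions 1 and 2, this gives
$$\mathcal E(M^{1/2}W)\lesssim(ML^D)^{1/2}+NM^{-2r}\quad\text{for every }M\ge1.$$
Scaling does not change the test, so Proposition 1 yields $\rho^2(\psi_W)\lesssim(L^D/N^2)^{2r/(4r+1)}\asymp\rho_+^2(1)$. The best rate for one product is therefore attained without any tuning parameter. One keeps the eigenvectors of each kernel and replaces its $k$th eigenvalue by $k^{-1/2}$.

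**Example 2.** A sum of positive semidefinite products can be rate optimal if and only if $R\gtrsim L^{(d+1)/2}$. This is $L$ for curves, $L^{3/2}$ for surfaces and $L^2$ for volumes. The usual decomposition of $E_\ell$ into product projections has order $L^d$ terms, which is more than necessary when $d\ge2$. With indefinite factors, order $L$ terms are necessary and sufficient in every dimension.

We next drop both assumptions and treat the whole image as one factor. Formally $D=2$, but the $m$ locations may lie in any domain.

**Theorem 2.** *Let $D=2$. There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, with the following properties.*

(i) *For all kernels, designs and positive definite $\Sigma$, and all $R\ge1$,*
$$\rho_+^2(R)\le C(1+R^{-1}\log n)^{1/2}\rho_*^2 .$$

(ii) *For every $n=m\ge2$ and $p=0$, there are kernels and a covariance $\Sigma=\sigma^2I$ such that, for all $R\ge1$,*
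$$\rho_\pm^2(R)\ge c(1+R^{-1}\log n)^{1/2}\rho_*^2>0 .$$

Part (i) does not depend on the number of locations or on the conditioning of $\Sigma$. It also allows $\Sigma$ not to commute with the spatial kernel.

## 5. Selection of Kernel Parameters

In practice one fixes a kernel family and tunes its bandwidths. This can cost much more than the product structure itself. Let $\rho_{\mathrm G}^2(R)$ be the infimum of $\rho^2(\psi_W)$ over nonnegative combinations of $R$ products of Gaussian kernels $\exp\{-b^2(s-t)^2\}$. Every factor of every term has its own $b>0$.

Let $\delta_{D,R}$ be the least $\delta$ for which there are $\mathbf v_1,\dots,\mathbf v_R\in[0,\infty)^D$, each with coordinate sum at most $\delta$, such that every probability vector in $\mathbb R^D$ lies coordinatewise below some $\mathbf v_a$. By truncation and compactness, the minimum is attained with $\mathbf v_a\in[0,1]^D$. We have
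$$\delta_{D,1}=D,\qquad \delta_{2,R}=1+1/R,\qquad \delta_{D,R}\ge1+R^{-1/d}.$$
The first identity holds because a single $\mathbf v_1$ must dominate every vertex of the simplex. The inequality follows by comparing volumes, since the probability vectors below $\mathbf v_a$ lie in a reflected copy of the simplex scaled by at most $\delta-1$. For $D=2$, the vectors $\mathbf v_a=(a/R,\,1-(a-1)/R)$ give equality.

**Theorem 3.** *Let $p=0$, $\Sigma=\sigma^2I$ and $x_i=i/n$, and let the lattice be $\{1/m,\dots,1\}^d$. Let $\mathcal H_x$ and $\mathcal H_s$ have the periodic Sobolev kernel $1+2\sum_{k\ge1}k^{-2r}\cos\{2\pi k(s-t)\}$. Fix $r>1/2$, $\sigma$ and $R$, and write $\delta=\delta_{D,R}$. If $\min(n,m)/N^{2/(4r+\delta)}\to\infty$, then*
$$\rho_{\mathrm G}^2(R)\asymp N^{-4r/(4r+\delta)},$$
*where the constants may also depend on $R$ and $\sigma$.*

One optimally tuned Gaussian product thus attains only $N^{-4r/(4r+D)}$, which is the rate for isotropic smoothness $r$ in $D$ dimensions.

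**Example 3.** Take curves with $n=m$ and $r=1$. The minimax squared separation has order $N^{-4/5}L^{2/5}$, and the best product kernel attains $N^{-4/5}L^{4/5}$. The Gaussian score test with the best pair of bandwidths attains only $N^{-2/3}$. For volumes with $n=m$ and $r=2$, the Gaussian rate is again $N^{-2/3}$, while the minimax rate is $N^{-8/9}$ up to logarithms.

Another strategy is to try many kernels and correct for multiplicity.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Let $W_1,\dots,W_J\in\mathcal W_+(1)$ and $\sum_j\alpha_j\le\alpha$. Let $\psi$ reject when some $Y^TW_jY$ exceeds its null $(1-\alpha_j)$-quantile. For all sufficiently large $N$ and uniformly over these choices,*
$$\rho^2(\psi)\gtrsim\rho_*^2\Big\{1+\frac L{\log(eJ)}\Big\}^{2r/(4r+1)} .$$

Rate optimality therefore requires $J\ge N^c$ for some $c>0$. By Theorem 1, polylogarithmically many products suffice when their statistics are added.

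## 6. Discussion

We have separated two limits on the product kernel score test in the SVC model. Restricting the factors to Gaussian kernels can cost a power of $N$, and in our setting Example 1 removes this loss while keeping a single product. The product structure itself costs a power of $\log N$, and Theorem 1 gives the number of products needed to remove it.

All results assume Gaussian errors and a known covariance, and they measure effects at the design points. Theorem 1 also needs equal decay orders and a well conditioned covariance. Outside that setting the loss may be smaller, and Theorem 2 determines only its worst case, for two factors. Theorem 4 is a lower bound only, and it does not cover exact joint calibration of the maximum statistic.

## Supplementary Material

We use three published inequalities.

- **Anticoncentration** (Carbery and Wright, 2001). A nonzero polynomial $f$ of degree at most two in a standard Gaussian vector satisfies $P\{|f|\le t(Ef^2)^{1/2}\}\le Ct^{1/2}$, with $C$ absolute.
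- **Gaussian concavity** (Ehrhard, 1983). If $f$ is convex and $\epsilon$ is Gaussian, then $t\mapsto\Phi^{-1}(P\{f(\epsilon)\le t\})$ is concave, where $\Phi$ is the standard normal distribution function.
- **Hypercontractivity** (O'Donnell, 2014, Chapters 9 and 11). A multilinear polynomial $f$ of degree at most two in independent uniform signs and standard Gaussians satisfies $(E|f|^q)^{1/q}\le(q-1)(Ef^2)^{1/2}$ for $q\ge2$.

### S1. Proof of Proposition 1

(i) The case $W=0$ is immediate. Otherwise, put $w=\|W\|_V$ and $\mu=\theta^TW\theta$. The statistic has mean $\operatorname{tr}(WV)+\mu$ and variance
$$2w^2+4\theta^TWVW\theta\le2w^2+4w\mu .$$
Chebyshev's inequality gives $c_W\le\operatorname{tr}(WV)+(2/\alpha)^{1/2}w$. It also gives power at least $1-\beta$ when $\mu\ge Cw$. The claim follows because $\mu\ge\|\theta\|^2-\mathcal B(W)$ on $\Theta$.

(ii) Let $\mathcal P$ be the convex hull of $\{\theta\theta^T:\theta\in\Theta\}$, which is compact. By the minimax theorem,
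$$\inf_{W\succeq0}\mathcal E(W)=\max_{\Pi\in\mathcal P}\inf_{W\succeq0}\{\operatorname{tr}\Pi-\operatorname{tr}(W\Pi)+\|W\|_V\}.$$
The inner infimum is $\operatorname{tr}\Pi$ if $\|V^{-1/2}\Pi V^{-1/2}\|_F\le1$. Otherwise it is $-\infty$, as multiples of $V^{-1}\Pi V^{-1}$ show.

Take a maximizer with spectral decomposition $\Pi=\sum_k\pi_ku_ku_k^T$. Following Ingster's method, draw $\theta=\eta\sum_k\xi_k\pi_k^{1/2}u_k$ with independent uniform signs $\xi_k$ and $\eta^2=(1-\alpha-\beta)/3$. Then $\|\theta\|^2=\eta^2\operatorname{tr}\Pi$. The vector $\theta$ lies in the range of $G$, and $E\theta^TG^+\theta\le\eta^2N$ for the pseudoinverse $G^+$. Hence $P(\theta\notin\Theta)\le\eta^2$.

The null second moment of the mixture likelihood ratio is $E\exp(\eta^2\xi^TM\xi')$, where $\xi'$ is an independent copy of $\xi$ and $M$ is symmetric with $\|M\|_F\le1$. Replacing each sign vector in turn by a standard Gaussian vector bounds this moment by
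$$\det(I-\eta^4M^2)^{-1/2}\le(1-\eta^4)^{-1/2}\le1+\eta^4 .$$
The average power of a level $\alpha$ test is therefore at most $\alpha+\eta^2<1-\beta-\eta^2$. So some support point in $\Theta$ has power below $1-\beta$, and $N\rho_*^2\ge\eta^2\operatorname{tr}\Pi$. ∎

### S2. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* On the box $0\le j_\nu<L_\nu$, define the array
$$U(\mathbf j)=2^{-|\mathbf j|/2}\operatorname{tr}(WP_{\mathbf j}).$$
The matrices $2^{-|\mathbf j|/2}P_{\mathbf j}$ are orthonormal, so $\|U\|_2\le\|W\|_F$. Also, $\operatorname{tr}(WT_\ell)=2^{\ell/2}\sum_{S_\ell}U$. Since $|S_\ell|\le L^d$, the Cauchy–Schwarz inequality proves the case $\Lambda=1$.

If $W$ has the form (2.1), then $U=\sum_{a\le R}U_a$, where
$$U_a(\mathbf j)=\prod_\nu u_{a,\nu}(j_\nu),\qquad u_{a,\nu}(j)=2^{-j/2}\operatorname{tr}(A_{a,\nu}P_{\nu,j}).$$
Fix $j_3,\dots,j_D$. The resulting slice of $U$ is a matrix of rank at most $R$. Its sum along an antidiagonal is bounded in absolute value by its nuclear norm, and hence by $R^{1/2}$ times its Frobenius norm. There are at most $L^{D-2}$ slices, so
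$$\Big|\sum_{S_\ell}U\Big|\le R^{1/2}L^{D/2-1}\|U\|_2 .$$
Together with the case $\Lambda=1$, this proves (3.1) on $\mathcal W_\pm(R)$.

On $\mathcal W_+(R)$ every $u_{a,\nu}$ is nonnegative. Extend these sequences by zero. Young's convolution inequality and interpolation give
$$\sum_{S_\ell}U_a=(u_{a,1}*\cdots*u_{a,D})(\ell)\le\prod_\nu\|u_{a,\nu}\|_{D/(D-1)}\le\|U_a\|_1^{1-2/D}\|U_a\|_2^{2/D}.$$
By nonnegativity,
$$\sum_a\|U_a\|_1=\|U\|_1\le L^{D/2}\|U\|_2,\qquad \sum_a\|U_a\|_2\le\Big(R\sum_a\|U_a\|_2^2\Big)^{1/2}\le R^{1/2}\|U\|_2 .$$
Hölder's inequality in $a$ now yields $0\le\sum_{S_\ell}U\le R^{1/D}L^{D/2-1}\|U\|_2$, which completes the proof. ∎

*Proof of Proposition 3.* Let $K=\ell+1\le2L$. We first build an array $U$ on $\{0,\dots,\ell\}^D$ that is a sum of at most $R$ product arrays and satisfies
$$U\ge0,\qquad U\ge1\text{ on }\{|\mathbf j|=\ell\},\qquad \|U\|_2^2\le C_DL^d\Lambda. \tag{S.1}$$
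For $\mathcal W_+(R)$ the factors must be nonnegative. If $R<2^{D+1}D$, the array $U\equiv1$ works in both cases, so assume $R\ge2^{D+1}D$.

*Signed factors.* Put $q=\lfloor R/2^D\rfloor$ and
$$U(\mathbf j)=1\{|\mathbf j|\equiv\ell\bmod q\}=q^{-1}\sum_{t=0}^{q-1}\cos\{2\pi t(|\mathbf j|-\ell)/q\}.$$
By the addition formulas, each cosine is a sum of at most $2^D$ real product arrays. Moreover, $\|U\|_2^2\le K^d\lceil K/q\rceil$. This gives (S.1).

*Nonnegative factors.* We use linear hashing, in the spirit of Carter and Wegman (1979). By Bertrand's postulate, there is a prime $q\asymp R^{1/D}$ with $2Dq^D\le R$. Send each integer to its last two digits in base $q$:
$$\phi(j)=(j\bmod q,\ \lfloor j/q\rfloor\bmod q)\in\mathbb F_q^2 .$$
Choose linear forms $f_0,\dots,f_q$ whose kernels are the $q+1$ lines through the origin. For $v\in\mathbb F_q^2$, define
$$U_v(\mathbf j)=\frac1{q+1}\sum_{t=0}^q1\Big\{\sum_\nu f_t(\phi(j_\nu))=f_t(v)\Big\}.$$
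Splitting by the values of $f_t(\phi(j_1)),\dots,f_t(\phi(j_D))$ writes each indicator as a sum of $q^{D-1}$ nonnegative product arrays.

A nonzero vector lies on exactly one of the lines. Hence $U_v=1$ where $\sum_\nu\phi(j_\nu)=v$, and $U_v=1/(q+1)$ elsewhere. Since $\phi(j)$ determines $j$ modulo $q^2$,
$$\|U_v\|_2^2\le K^d\lceil K/q^2\rceil+K^D/q^2 .$$
If $|\mathbf j|=\ell$, then $\sum_\nu\phi(j_\nu)=\phi(\ell)-(0,c)$ for a carry $c\in\{0,\dots,D-1\}$. Therefore $U=\sum_{c=0}^{D-1}U_{\phi(\ell)-(0,c)}$ satisfies (S.1). It has at most $D(q+1)q^{D-1}\le R$ terms.

*From arrays to matrices.* Extend $U$ by zero and put
$$\widetilde U(\mathbf j)=\sum_{t\ge0}2^{-t/2}U(j_1+t,j_2,\dots,j_D),\qquad W=\sum_{\mathbf j\ge0}2^{(\ell-|\mathbf j|)/2}\widetilde U(\mathbf j)P_{\mathbf j}.$$
Both steps preserve products and nonnegativity of factors, so $W$ lies in the required class. All its coefficients are nonnegative. When $|\mathbf j|\le\ell$, the term $t=\ell-|\mathbf j|$ shows that the coefficient of $P_{\mathbf j}$ is at least one. Thus $W\succeq E_\ell$. Finally, $\|W\|_F^2\le2^\ell\|\widetilde U\|_2^2\le16\cdot2^\ell\|U\|_2^2$. ∎

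### S3. Proof of Theorem 1

Write $\Delta_W=Y^TWY-\epsilon^TW\epsilon=\theta^TW\theta+2\theta^TW\epsilon$.

**Lemma S1.** *There is $c_0=c_0(\alpha,\beta)>0$ with the following property. If $\theta$ is finitely supported and independent of $\epsilon$, and $E|\Delta_W|\le c_0\|W\|_V$, then $\psi_W$ has power below $1-\beta$ at some support point.*

*Proof.* We may assume $w=\|W\|_V>0$. Since $E(\epsilon^TW\epsilon-c_W)^2\ge2w^2$, anticoncentration and Markov's inequality bound the average power by
$$\alpha+P(|\epsilon^TW\epsilon-c_W|\le tw)+P(|\Delta_W|>tw)\le\alpha+Ct^{1/2}+c_0/t .$$
Choose $t$ small and then $c_0$ small. ∎

**Lemma S2.** *Suppose that $\Sigma\succeq\sigma^2I$, that $S_\ell$ is nonempty, and that $W$ satisfies (3.1) with $1\le\Lambda\le L$. Let $g_\ell$ be the least eigenvalue of $G$ on the range of $T_\ell$. Then, for some $\eta=\eta(\alpha,\beta)>0$,*
$$N\rho^2(\psi_W)\ge\min\{Ng_\ell,\ \eta\sigma^2|S_\ell|(2^\ell\Lambda/L^d)^{1/2}\}. \tag{S.2}$$

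*Proof.* Take $\eta\le1$. In an orthonormal basis of the range of $T_\ell$, give $\theta$ independent uniform coordinates $\pm v^{1/2}$. Choose $v$ so that $\|\theta\|^2=v2^\ell|S_\ell|$ equals the right side of (S.2). Then $\theta\in\Theta$ and
$$v/\sigma^2\le\eta\{\Lambda/(2^\ell L^d)\}^{1/2}\le\eta2^{-\ell/2}. \tag{S.3}$$
Put $w=\|W\|_V\ge\sigma^2\|W\|_F$. We have $\operatorname{var}(\theta^TW\theta)\le2v^2\|W\|_F^2$ and $E(\theta^TW\epsilon)^2\le v\|V^{1/2}W\|_F^2\le vw^2/\sigma^2$. The two terms of $\Delta_W$ are uncorrelated, so
$$E\Delta_W=v\operatorname{tr}(WT_\ell),\qquad \operatorname{var}(\Delta_W)\le6(v/\sigma^2)w^2. \tag{S.4}$$
By (3.1) and (S.3), $E|\Delta_W|\le\{\eta+(6\eta)^{1/2}\}w$. Lemma S1 applies when $\eta$ is small. ∎

*Proof of Theorem 1.* Let $\Lambda$ be $1$, $\Lambda_\pm$ or $\Lambda_+$, and choose $\ell$ with
$$2^\ell\asymp\{N^2/(L^d\Lambda)\}^{1/(4r+1)},\quad\text{so that}\quad N2^{-2r\ell}\asymp(2^\ell L^d\Lambda)^{1/2}. \tag{S.5}$$
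Uniformly in $1\le\Lambda\le L$, we have $\ell/\sum_\nu L_\nu\to2/(4r+1)\in(0,1)$. Assumption 1 gives $L_\nu\asymp L$. The point $(\ell L_\nu/\sum_\omega L_\omega)_\nu$ has coordinate sum $\ell$ and is at distance $\gtrsim L$ from every face of $\prod_\nu[0,L_\nu]$. Hence $|S_\ell|\asymp L^d$.

Since $g_\ell\gtrsim2^{-2r\ell}$, Proposition 2 and Lemma S2 give $\rho^2(\psi_W)\gtrsim2^{-2r\ell}$ throughout the corresponding class. For $\Lambda=1$ this covers all symmetric $W$, so by Proposition 1 it also bounds $\rho_*^2$ from below.

For the upper bounds, take $W$ from Proposition 3, with $R=L$ and signed factors in the unrestricted case. Since $W\succeq E_\ell$, Assumption 1 gives $\mathcal B(W)\lesssim N2^{-2r\ell}$. Assumption 2 gives $\|W\|_V\lesssim(2^\ell L^d\Lambda)^{1/2}$. By Proposition 1(i) and (S.5),
$$\rho^2(\psi_W)\lesssim2^{-2r\ell}\asymp(L^d\Lambda/N^2)^{2r/(4r+1)}.\qquad∎$$

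### S4. Proof of Theorem 2

(i) Fix $W\succeq0$ and work in the eigenbasis of $G_1$. The functional $\mathcal E$ is convex and invariant under conjugation by $\operatorname{diag}(\pm1)\otimes I$. Averaging over these signs does not increase it, so we may assume $W=\operatorname{diag}(W_1,\dots,W_{n_1})$.

Call an $m\times m$ matrix $B\succeq0$ *admissible at $k$* if
$$N\lambda_k(G_1)\,G_2^{1/2}(I-B)G_2^{1/2}\preceq\mathcal B(W)I .$$
A block diagonal $W'\succeq0$ has $\mathcal B(W')\le\mathcal B(W)$ exactly when its $k$th block is admissible at $k$ for every $k$. Admissibility persists when $k$ increases and when $B$ increases in the positive semidefinite order.

Write $\widetilde B=\Sigma^{1/2}B\Sigma^{1/2}$. Replace each $W_k$ by a matrix among $W_1,\dots,W_k$ that minimizes $\|\widetilde B\|_F$. The new block is admissible at $k$, and $w_k=\|\widetilde W_k\|_F$ is now nonincreasing. Cauchy condensation gives
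$$\sum_{j=0}^{L_1}2^jw_{2^j}^2\le2\sum_kw_k^2\le2\|W\|_V^2 .$$

Partition $\{0,\dots,L_1\}$ into at most $R$ sets $\mathcal J_a$, each of size at most $t=\lceil(L_1+1)/R\rceil$. Define $A_a$, $B_a$ and $W'$ by
$$A_a=\sum_{j\in\mathcal J_a}2^{-j/2}P_{1,j},\qquad \widetilde B_a=\Big(\sum_{j\in\mathcal J_a}2^j\widetilde W_{2^j}^{\,2}\Big)^{1/2},\qquad W'=\sum_aA_a\otimes B_a .$$
The square root is operator monotone, so $2^{-j/2}B_a\succeq W_{2^j}$ for $j\in\mathcal J_a$. Every block of $W'$ is therefore admissible. The $A_a$ have orthogonal ranges, so
$$\|W'\|_V^2=\sum_a\|A_a\|_F^2\sum_{j\in\mathcal J_a}2^jw_{2^j}^2\le2t\|W\|_V^2 .$$
Thus $W'\in\mathcal W_+(R)$ and $\mathcal E(W')\le(2t)^{1/2}\mathcal E(W)$. Take the infimum over $W$ and apply Proposition 1.

(ii) Take $G_1=G_2$ with eigenvalue $L^{-j}$ on the $j$th dyadic block. Any positive definite matrix is the Gram matrix of a kernel at distinct points. Put $\ell=L_1-1$ and $\sigma^2=NL^{-\ell-1}(2^\ell L)^{-1/2}$.

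The projection $E_\ell$ has rank at most $2^{\ell+1}L$, and $\mathcal B(E_\ell)\le NL^{-\ell-1}$. Proposition 1(i) therefore gives $\rho_*^2\le CL^{-\ell-1}$. Also $\rho_*^2>0$, by continuity of Gaussian shifts in total variation.

On the other hand, $|S_\ell|=L_1\ge L/4$ and $g_\ell=L^{-\ell}$. Proposition 2 and Lemma S2 give
$$\rho_\pm^2(R)\ge L^{-\ell-1}\min(L,\eta\Lambda_\pm^{1/2}/4)=\eta L^{-\ell-1}\Lambda_\pm^{1/2}/4 .$$
The claim follows because $\Lambda_\pm\asymp1+R^{-1}\log n$. ∎

### S5. Proof of Theorem 3

On the grid $\{1/n_0,\dots,1\}$, let $A_b$ be the Gram matrix of $\exp\{-b^2(s-t)^2\}$, scaled to have spectral norm one. Put $\bar b=\min\{\max(b,1),n_0\}$. Let $F_b$ project onto the discrete Fourier frequencies $|f|\le b$.

**Lemma S3.** *With absolute constants,* (i) *$\|A_b\|_F^2\asymp\bar b$;* (ii) *$\lambda_k(A_b)\le Ce^{-ck/\bar b}$; and* (iii) *$F_b\preceq C(A_b+b^{-2}I)$ for $1\le b\le n_0$.*

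*Proof.* Before scaling, every row sum has order $n_0/\bar b$, and so does every row sum of the squared entries. The spectral norm therefore has order $n_0/\bar b$, and (i) follows.

Part (ii) is trivial for $b>n_0$. Otherwise, split $[0,1]$ into $\lceil b\rceil$ equal intervals. For $s$ in an interval with center $s_0$, put $\zeta=b(s-s_0)$ and $u=b(s_0-t)$, so that $|\zeta|\le1/2$. On the complex circle $|\zeta|=1$ we have $|e^{-(\zeta+u)^2}|\le Ce^{-u^2/2}$. By Cauchy's estimate, the first $J$ Taylor terms in $\zeta$ approximate the entry with error at most $C2^{-J}e^{-b^2(s-t)^2/4}$. The approximating matrix has rank at most $2J\bar b$. Bounding row and column sums shows that the error matrix has spectral norm at most $C2^{-J}n_0/\bar b$. This proves (ii).

For (iii), take $u\in\mathbb R^{n_0}$ and let $\hat u(\omega)=\sum_ku_ke^{-2\pi\mathrm i\omega k/n_0}$. This function has period $n_0$, and $|\hat u|^2$ integrates to $n_0\|u\|^2$ over a period. The Fourier representation of the Gaussian kernel gives
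$$u^TA_bu\ge cn_0^{-1}\int_{|\omega|\le2b}|\hat u(\omega)|^2d\omega .$$
Let $\chi$ be smooth, compactly supported and equal to one on $[0,1]$. Then $\hat u=\hat u*\hat\chi$, so the Cauchy–Schwarz inequality gives
$$u^TF_bu\le n_0^{-1}\sum_{|f|\le b}|\hat u(f)|^2\le Cn_0^{-1}\int|\hat u(\omega)|^2\sum_{|f|\le b}(1+|\omega-f|)^{-3}d\omega .$$
The inner sum is bounded everywhere, and it is at most $Cb|\omega|^{-3}$ for $|\omega|>2b$. Summing over periods, the region $|\omega|>2b$ contributes at most $Cb\sum_{j\ge0}(2b+jn_0)^{-3}\|u\|^2\le Cb^{-2}\|u\|^2$. ∎

*Proof of Theorem 3.* Each $G_\nu$ is circulant, with eigenvalue of order $\max(1,|f|)^{-2r}$ at frequency $|f|\le n_\nu/2$. Put $M=N^{2/(4r+\delta)}$. Then $NM^{-2r}=M^{\delta/2}$ and $M=o(\min_\nu n_\nu)$.

*Upper bound.* Take optimal $\mathbf v_a\in[0,1]^D$, and set $b_{a,\nu}=TM^{v_{a,\nu}}$ for a constant $T\ge1$. Let $F$ project onto the frequencies with $\prod_\nu\max(1,|f_\nu|)\le M$. By the definition of the $\mathbf v_a$, each such frequency lies in one of the boxes $\{|f_\nu|\le b_{a,\nu}\text{ for all }\nu\}$. Lemma S3(iii) gives
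$$F\preceq\sum_a\bigotimes_\nu F_{b_{a,\nu}}\preceq W+C_DRT^{-2}I,\qquad W=C_D\sum_a\bigotimes_\nu A_{b_{a,\nu}}.$$
Choose $T$ so that $C_DRT^{-2}\le1/2$. Then $I-2W\preceq2(I-F)$, and hence $\mathcal B(2W)\lesssim NM^{-2r}$. Lemma S3(i) gives $\|W\|_F\lesssim M^{\delta/2}$. By Proposition 1(i), $\rho^2(\psi_W)\lesssim M^{-2r}$.

*Lower bound.* Let $W=\sum_aw_a\bigotimes_\nu A_{b_{a,\nu}}$ with arbitrary $w_a\ge0$ and $b_{a,\nu}>0$. Put $\eta_a=(M^{-\delta}\prod_\nu\bar b_{a,\nu})^{1/2}$. The summands are positive semidefinite, so Lemma S3(i) gives
$$\|W\|_F\gtrsim w_a\eta_aM^{\delta/2}\quad\text{for each }a. \tag{S.6}$$

Call $a$ *narrow* if $\eta_a<1$. For narrow $a$, Lemma S3(ii) shows that $A_{b_{a,\nu}}$ has at most $k_{a,\nu}=C\bar b_{a,\nu}\log(e/\eta_a)\ge1$ eigenvalues above $\eta_a$. Since $\eta^2\log^D(e/\eta)$ is bounded on $(0,1)$, there is a constant multiple $M_1\ge M$ of $M$ with $\prod_\nu k_{a,\nu}<M_1^\delta$ for every narrow $a$.

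The vectors $(\log k_{a,\nu}/\log M_1)_\nu$ thus have coordinate sums below $\delta$. By the minimality of $\delta$, some probability vector $\mathbf t$ lies below none of them. For each narrow $a$, choose an axis $\nu(a)$ with $k_{a,\nu(a)}<M_1^{t_{\nu(a)}}$.

On axis $\nu$, the frequencies $|f|\le RM_1^{t_\nu}$ span a space of dimension greater than $RM_1^{t_\nu}$, because $M_1=o(n_\nu)$. Choose a unit vector $u_\nu$ in this space that is orthogonal to the eigenvectors of $A_{b_{a,\nu}}$ with eigenvalue above $\eta_a$, for all narrow $a$ with $\nu(a)=\nu$. With $u=\bigotimes_\nu u_\nu$, we have
$$u^T\Big(\bigotimes_\nu A_{b_{a,\nu}}\Big)u\le\eta_a\quad\text{for all }a.$$
For terms that are not narrow, this holds because the spectral norm is one. By (S.6), $u^TWu\lesssim M^{-\delta/2}\|W\|_F$.

Since $\prod_\nu RM_1^{t_\nu}\lesssim M$, the vector $u$ involves only eigenvalues of $G$ that are $\gtrsim M^{-2r}$. For a small constant $\eta$, the vector $\theta=(\eta M^{\delta/2})^{1/2}u$ therefore lies in $\Theta$. It satisfies
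$$\theta^TW\theta\lesssim\eta\|W\|_F,\qquad E(\theta^TW\epsilon)^2\le\sigma^2\|W\|_F\,\theta^TW\theta .$$
Lemma S1 applies for small $\eta$ and gives $\rho^2(\psi_W)\ge\eta M^{-2r}$. ∎

### S6. Proof of Theorem 4

Put $H=\log(eJ)$. If $H>L$, the claim follows from $\rho^2(\psi)\ge\rho_*^2$. Assume $H\le L$, and discard any zero $W_j$.

Fix $\alpha'=(\alpha+1-\beta)/2$. Increase each $\alpha_j$ by $(\alpha'-\alpha)/J$, which can only increase the power. Now $\sum_j\alpha_j\le\alpha'$ and $z_j=\Phi^{-1}(1-\alpha_j)\le CH^{1/2}$. Write $w_j=\|W_j\|_V$ and $X_j=\epsilon^TW_j\epsilon$, and let $c_j$ be the new critical values.

Use the prior from Lemma S2 with $\Lambda=L/H$, with $\ell$ given by (S.5), and with a small $\eta$ chosen below. As in Section S3, its support lies in $\Theta$ and has $\|\theta\|^2/N\gtrsim\eta(L^d\Lambda/N^2)^{2r/(4r+1)}$. It suffices to show that the average power is below $1-\beta$.

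Proposition 2 with $R=1$, together with (S.3) and (S.4), gives $|E\Delta_{W_j}|\le\eta H^{-1/2}w_j$. Hypercontractivity with $q=H+1$ gives
$$E\max_j|\Delta_{W_j}-E\Delta_{W_j}|/w_j\le CH2^{-\ell/4}=o(H^{-1/2}).$$
Hence, with probability $1-o(1)$, we have $\Delta_{W_j}\le2\eta H^{-1/2}w_j$ for all $j$.

Let $q_j'$ and $q_j''$ be the quantiles of $X_j$ at levels $(1-\alpha')/3$ and $2(1-\alpha')/3$. Anticoncentration gives $q_j''-q_j'\ge cw_j$ and $c_j-q_j''\ge cw_j$. By Gaussian concavity, $t\mapsto\Phi^{-1}\{P(X_j\le t)\}$ has slope at most $C/w_j$ on $[q_j'',\infty)$. The normal hazard rate at $z$ is at most $1+\max(z,0)$. For small $\eta$, it follows that
$$P(X_j>c_j-2\eta H^{-1/2}w_j)\le1-\Phi(z_j-C\eta H^{-1/2})\le\alpha_je^{C\eta}.$$
The average power is therefore at most $\alpha'e^{C\eta}+o(1)$. This is below $1-\beta$ for small $\eta$ and large $N$. ∎
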